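\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\newcommand{\tw}{\mathrel|\joinrel\sim}
\newcommand{\ntw}{\not\tw}
\newcommand{\Mod}[1]{\llbracket#1\rrbracket}
\newcommand{\mat}[1]{\overline{#1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\KB}{\mathcal{KB}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\at}[1]{\mathsf{#1}}
\newcommand{\MC}{\mathtt{MinimalClosure}}
\newcommand{\RC}{\mathtt{RationalClosure}}

\title{Situated Conditional Reasoning by a Single Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
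Situated conditionals express both expectations and counterfactuals. Casini, Meyer and Varzinczak proved that, over a finite propositional vocabulary, their algorithm $\MC$ decides minimal entailment from a finite set of such conditionals by classical entailment checks. We give a short proof of this theorem from the definitions. One recursively defined chain of sets of valuations is shown both to be the least model of the knowledge base and to describe each stage of the algorithm. No result about rational closure is assumed. The chain also yields a representation theorem. Here the original postulates turn out to be insufficient as printed: we give two counterexamples, and prove the theorem with cautious monotonicity added and the vacuity postulate strengthened.
\end{abstract}

\section{Introduction}

An agent may regard a state of affairs as unusual, or may have ruled it out and still hold views about what it would be like. The ranked semantics of Lehmann and Magidor~\cite{LM} is designed for the first attitude. To accommodate the second as well, Casini, Meyer and Varzinczak~\cite{CMV21,CMV} attach a \emph{situation} to each conditional, and rank the excluded valuations on a second scale above the plausible ones. Their running example shows the effect.

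\begin{example}\label{ex:dodo}
Let $\at b,\at f,\at p,\at d$ stand for bird, flier, penguin and dodo, and write the situation as a subscript. Consider the conditionals
\[
\at b\tw_\top\at f,\quad \at p\tw_{\at p}\neg\at f,\quad
\at d\tw_{\at d}\neg\at f,\quad \at d\tw_\top\bot,\quad
\at p\land\neg\at b\tw_{\at p\land\neg\at b}\bot,\quad
\at d\land\neg\at b\tw_{\at d\land\neg\at b}\bot.
\]
The fourth rules dodos out. The third is therefore evaluated on the counterfactual scale, where it still carries information.
\end{example}

The main theorem of~\cite{CMV} on reasoning with such statements (Theorem~5.1 there) says that the algorithm $\MC$ accepts exactly the conditionals true in the minimal model of the knowledge base. Its proof builds that model from two minimal ranked models. It then transfers satisfaction, consistency, minimality and uniqueness between the two semantics, by extracting and shifting interpretations. Three results are imported: the uniqueness of minimal ranked models~\cite{GGOP}, the correctness of the rational closure algorithm~\cite{Freund,CS}, and a propositional test for consistency~\cite{LM}.

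Our proof uses neither the transfers nor the imported results. It rests on reading a conditional as a rule: \emph{if all valuations satisfying the antecedent have rank at least $k$, then those violating the conditional have rank at least $k+1$}. A situation only adds one more premise of the same form, a lower bound on ranks. Applying the rules level by level therefore produces the least model, on both scales, and the algorithm simply lists the rules that apply at each level. The theorem is obtained in full, for the original algorithm and for all finite knowledge bases, consistent or not.

The same construction bears on the representation theorem of~\cite{CMV} (Theorem~3.2 there). That statement is false as printed, so we prove a version with two further postulates and show that neither can be omitted. The theorem on $\MC$ is unaffected.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:rules} turns conditionals into rules, Section~\ref{sec:model} constructs the least model, and Section~\ref{sec:algorithm} completes the proof of the main theorem. Section~\ref{sec:postulates} treats the postulates, with proofs in the appendix. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and conclude.

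\section{Formal background}\label{sec:background}

Throughout, sentences $\alpha,\beta,\dots$ are built from a finite set of propositional atoms. We write $\U$ for the finite set of valuations, $\Mod{\cdot}$ for the models of a sentence or set of sentences, and $\models$ for classical entailment. A \emph{situated conditional} (SC) is an expression $\alpha\tw_\gamma\beta$, in which $\gamma$ is the \emph{situation}. A finite set of SCs is a \emph{situated conditional knowledge base} (SCKB).

The definitions below are those of~\cite{CMV}. The ranks written there as $\langle\mathtt f,i\rangle$, $\langle\infty,i\rangle$ and $\langle\infty,\infty\rangle$, for $i\in\mathbb N$, are here written $i$, $\omega+i$ and $\infty$, so that
\[
0<1<2<\dots<\omega<\omega+1<\omega+2<\dots<\infty .
\]
A \emph{level} is a rank other than $\infty$. For $\lambda\in\{0,\omega\}$, \emph{block} $\lambda$ consists of the levels $\lambda+i$, $i\in\mathbb N$.

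\begin{definition}[Epistemic Interpretation]
An \textbf{epistemic interpretation} is a function $\E$ from $\U$ to ranks that is \textbf{convex}: for each level $k$, if $\E$ takes the value $k+1$, then it takes the value $k$.
\end{definition}

\begin{definition}[Satisfaction]\label{def:sat}
In $\E$, a situation $\gamma$ \textbf{selects} block $0$ if it has a model of rank below $\omega$, and block $\omega$ otherwise. We write $\E\Vdash\alpha\tw_\gamma\beta$ if, among the models of $\alpha\land\gamma$ with rank in the selected block, all those of least rank satisfy $\beta$. This holds vacuously if there are no such models.
\end{definition}

A \emph{model} of a set $\KB$ of SCs is an epistemic interpretation satisfying all its members. Models are compared pointwise: $\E\le\E'$ if $\E(u)\le\E'(u)$ for all $u$. Proposition~\ref{prop:least} will show that there is exactly one minimal model, which justifies the next definition.

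\begin{definition}[Minimal Entailment]
$\KB\models_m\alpha\tw_\gamma\beta$ if the minimal model of $\KB$ satisfies $\alpha\tw_\gamma\beta$.
\end{definition}

\section{Situated conditionals as rules}\label{sec:rules}

With an SC $c=(\alpha\tw_\gamma\beta)$ we associate three sets of valuations:
\[
V_c=\Mod{\alpha\land\gamma\land\neg\beta}\ \subseteq\
A_c=\Mod{\alpha\land\gamma}\ \subseteq\ G_c=\Mod{\gamma}.
\]
The \emph{cuts} of an epistemic interpretation $\E$ are the sets $X_k=\{u\mid\E(u)\ge k\}$, one for each level~$k$. We call $c$ \emph{active} in $\E$ at a level $k$ of block $\lambda$ if $G_c\subseteq X_\lambda$ and $A_c\subseteq X_k$.

\begin{lemma}\label{lem:rule}
$\E\Vdash c$ iff $V_c\subseteq X_{k+1}$ for every level $k$ at which $c$ is active in $\E$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the block selected by $\gamma$, so that $A_c\subseteq G_c\subseteq X_\lambda$.

Suppose some member of $A_c$ has rank in block $\lambda$, and let $m$ be the least such rank. Then $m$ is the last level at which $c$ is active. As the cuts decrease, the right-hand side amounts to $V_c\subseteq X_{m+1}$. This says that the members of $A_c$ of rank $m$ satisfy $\beta$, that is, $\E\Vdash c$.

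Otherwise $\E\Vdash c$ vacuously. The right-hand side holds too: all of $A_c$ is ranked above block $\lambda$, and $c$ is active at no level above that block, since $\lambda=0$ implies $G_c\not\subseteq X_\omega$.
\end{proof}

\section{Reasoning with the least model}\label{sec:model}

Lemma~\ref{lem:rule} says what each cut must contain, given the earlier cuts. We now put in just that much. In this section $\KB$ may be any set of SCs, finite or not.

\begin{definition}[Chain of a Knowledge Base]\label{def:chain}
Define sets $S_k\subseteq\U$ by recursion on the levels. Put $S_0=\U$ and $S_\omega=\bigcap_{i\in\mathbb N}S_i$, and, for $k$ in block $\lambda$,
\[
\KB_k=\{c\in\KB\mid G_c\subseteq S_\lambda,\ A_c\subseteq S_k\},
\qquad
S_{k+1}=\bigcup_{c\in\KB_k}V_c .
\]
\end{definition}

The chain decreases, because $V_c\subseteq A_c$. So we may set $\E_\KB(u)=k$ if $u\in S_k\setminus S_{k+1}$, and $\E_\KB(u)=\infty$ if $u$ lies in every $S_k$.

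\begin{proposition}\label{prop:least}
$\E_\KB$ is a model of $\KB$, and $\E_\KB\le\E$ for every model $\E$ of $\KB$. In particular, it is the unique minimal model.
\end{proposition}

\begin{proof}
Within a block, $S_{k+1}$ is a fixed function of $S_k$. Hence $S_k=S_{k+1}$ implies $S_{k+1}=S_{k+2}$, which is convexity. The cuts of $\E_\KB$ are the sets $S_k$, and the members of $\KB$ active at $k$ are those of $\KB_k$. So $\E_\KB$ is a model by Lemma~\ref{lem:rule}.

Let $\E$ be any model, with cuts $X_k$. We show $S_k\subseteq X_k$ by induction. This is trivial at $0$, and follows at $\omega$ by taking intersections. If it holds at all levels up to $k$, then every $c\in\KB_k$ is active at $k$ in $\E$, and Lemma~\ref{lem:rule} gives $S_{k+1}\subseteq X_{k+1}$.
\end{proof}

In~\cite{CMV}, $\KB$ is called \emph{inconsistent} if none of its models has a valuation of rank $0$, and is then taken to entail every SC. This agrees with our construction. By Proposition~\ref{prop:least}, inconsistency means $S_1=\U$. In that case $S_\omega=\U$ and block $\omega$ repeats block $0$, so $\E_\KB$ is constantly $\infty$ and satisfies every SC.

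\begin{example}
For Example~\ref{ex:dodo}, the chain is
\begin{align*}
S_1&=\Mod{\at d\lor\at p\lor(\at b\land\neg\at f)}, &
S_{\omega+1}&=\Mod{(\at d\land\at f)\lor((\at p\lor\at d)\land\neg\at b)},\\
S_2&=\Mod{\at d\lor(\at p\land(\at f\lor\neg\at b))}, &
S_{\omega+2}=S_{\omega+3}&=\Mod{(\at p\lor\at d)\land\neg\at b}.\\
S_3=S_\omega&=\Mod{\at d\lor(\at p\land\neg\at b)},
\end{align*}
Thus a dodo that is a bird has rank $\omega$ if it does not fly, and rank $\omega+1$ if it does.
\end{example}

\section{Computing minimal entailment}\label{sec:algorithm}

We first recall the algorithm of~\cite[Section~5]{CMV}. It works with finite sets $\C$ of ordinary conditionals $\varphi\tw\psi$ and their \emph{materialisations} $\mat\C=\{\varphi\to\psi\mid\varphi\tw\psi\in\C\}$. Put
\[
\C^0=\C,\qquad
\C^{i+1}=\{\varphi\tw\psi\in\C^i\mid\mat{\C^i}\models\neg\varphi\},
\]
and let $\C^\infty$ be the value at which this sequence stabilises. The procedure $\RC(\C,\varphi\tw\psi)$ takes the least $i$ with $\mat{\C^i}\not\models\neg\varphi$, or $i=\infty$ if there is none, and returns whether $\mat{\C^i}\cup\{\varphi\}\models\psi$.\footnote{This combines Algorithms 1--4 of~\cite{CMV}, where an index beyond the stored sequence is read as referring to its fixed point. Their test $\mathtt{Rank}(\C,\gamma)=\infty$ is the test $\mat{\C^\infty}\models\neg\gamma$. Steps 1--3 of $\MC$ are their $\mathtt{Partition}$, and $\C_\omega$ is their $\KB^\land_{\infty\downarrow}$.}

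The \emph{conjunctive form} of $\alpha\tw_\gamma\beta$ is $\alpha\land\gamma\tw\beta$, and $\KB^\land$ is the set of conjunctive forms of the members of $\KB$. The procedure $\MC(\KB,\alpha\tw_\gamma\beta)$ runs as follows.
\begin{enumerate}
\item Let $\C_0=\KB^\land$.
\item Let $\KB_\infty$ consist of the members of $\KB$ whose situation $\delta$ satisfies $\mat{\C_0^\infty}\models\neg\delta$.
\item Let $\mu=\bigwedge\{\neg\varphi\mid\varphi\tw\psi\in\C_0^\infty\}$ and $\C_\omega=\KB_\infty^\land\cup\{\mu\tw\bot\}$.
\item If $\mat{\C_0}\models\bot$, return $\mathtt{true}$.
\item Let $\lambda=\omega$ if $\mat{\C_0^\infty}\models\neg\gamma$, and $\lambda=0$ otherwise. Return $\RC(\C_\lambda,\alpha\land\gamma\tw\beta)$.
\end{enumerate}

The next lemma identifies the sets computed here with the chain of $\KB$.

\begin{lemma}\label{lem:trace}
Let $\KB$ be an SCKB. For $\lambda\in\{0,\omega\}$ and $i\in\mathbb N$,
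\begin{equation}\label{eq:trace}
\Mod{\mat{\C_\lambda^i}}=S_\lambda\setminus S_{\lambda+i+1}.
\end{equation}
Moreover, $\mat{\C_0^\infty}\models\neg\gamma$ iff $\gamma$ selects block $\omega$ in $\E_\KB$.
\end{lemma}

\begin{proof}
Put $N_0=\emptyset$ and $N_\omega=\{\mu\tw\bot\}$. We derive~\eqref{eq:trace} from the initial conditions
\begin{equation}\label{eq:init}
\C_\lambda=\KB_\lambda^\land\cup N_\lambda,\qquad \Mod{\mat{N_\lambda}}=S_\lambda,
\end{equation}
by showing inductively that $\C_\lambda^i=\KB_{\lambda+i}^\land\cup N_\lambda$. If this equality holds for $i$, then so does~\eqref{eq:trace}, since $V_c$ is the set of valuations falsifying the implication obtained from $c$. For $c\in\KB_{\lambda+i}$ we have $A_c\subseteq S_\lambda$. So by~\eqref{eq:trace} its conjunctive form is kept in $\C_\lambda^{i+1}$ iff $A_c\subseteq S_{\lambda+i+1}$, that is, iff $c\in\KB_{\lambda+i+1}$. A conditional with consequent $\bot$ is always kept. This gives the equality for $i+1$.

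For $\lambda=0$, condition~\eqref{eq:init} is trivial. Take $i$ so large that $S_i=S_{i+1}=S_\omega$ and $\C_0^i=\C_0^\infty$. Then $\Mod{\mat{\C_0^\infty}}=\U\setminus S_\omega$, which proves the last assertion of the lemma and shows that $\KB_\infty=\KB_\omega$. Also
\[
S_\omega=\bigcup_{c\in\KB_i}V_c\ \subseteq\ \bigcup_{c\in\KB_i}A_c=\Mod{\neg\mu}\ \subseteq\ S_i=S_\omega .
\]
Hence~\eqref{eq:init} holds for $\lambda=\omega$ as well.
\end{proof}

The main theorem can now be read off.

\begin{theorem}[Casini, Meyer and Varzinczak~\cite{CMV}]\label{thm:main}
For every SCKB $\KB$ and all $\alpha,\beta,\gamma$, we have $\KB\models_m\alpha\tw_\gamma\beta$ iff $\MC(\KB,\alpha\tw_\gamma\beta)$ returns $\mathtt{true}$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:least}, minimal entailment is satisfaction in $\E_\KB$. If the procedure stops at Step~4, then $S_1=\U$ by~\eqref{eq:trace}, and $\E_\KB$ satisfies every SC, as noted in Section~\ref{sec:model}.

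Otherwise, Lemma~\ref{lem:trace} shows that Step~5 chooses the block $\lambda$ selected by $\gamma$, and that the models of $\mat{\C_\lambda^i}\cup\{\alpha\land\gamma\}$ are the models of $\alpha\land\gamma$ with ranks $\lambda,\dots,\lambda+i$. The procedure tests whether the first nonempty one of these sets lies in $\Mod\beta$, and returns $\mathtt{true}$ if all are empty. This is Definition~\ref{def:sat}.
\end{proof}

\subsection{Consequences for the construction and the algorithm}

The proof did not use the two-stage model of~\cite[Definition~4.6]{CMV}, but it recovers that model. A \emph{ranked model} of $\C$ is an epistemic interpretation with no value in block $\omega$ that satisfies $\varphi\tw_\top\psi$ for each $\varphi\tw\psi\in\C$.

\begin{corollary}
Let $\KB$ be an SCKB, $\lambda\in\{0,\omega\}$ and $i\in\mathbb N$. Then $\C_\lambda$ has a least ranked model, and this gives $u$ rank $i$ iff $\E_\KB(u)=\lambda+i$.
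\end{corollary}

\begin{proof}
Regard any finite $\C$ as an SCKB with all situations $\top$, and replace every rank $\ge\omega$ in its least model by $\infty$. The result still satisfies $\C$ and still lies below every ranked model of $\C$. By~\eqref{eq:trace} for this SCKB, its valuations of rank at most $i$ are the models of $\mat{\C^i}$. Now take $\C=\C_\lambda$ and apply~\eqref{eq:trace} for $\KB$.
\end{proof}

Since $\Mod\mu=\U\setminus S_\omega$ is the set of valuations ranked in block $0$, this is exactly the two-stage construction.

Each of the two sequences $\C_\lambda^i$ is computed with $O(|\KB|^2)$ entailment checks, so the polynomial bound of~\cite{CMV} follows. The conditional $\mu\tw\bot$ may even be left out of Step~3. Without it, the induction in Lemma~\ref{lem:trace} gives $\U\setminus S_{\omega+i+1}$ in place of $S_\omega\setminus S_{\omega+i+1}$. No answer changes, as every remaining antecedent tested in that run has all its models in $S_\omega$.

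\section{Postulates for situated conditionals}\label{sec:postulates}

A set of SCs is \emph{generated} by $\E$ if it consists of exactly the SCs that $\E$ satisfies. Viewed as a ternary relation, a set of SCs is called a \emph{full situated conditional} (FSC) in~\cite{CMV} if it obeys the following postulates.
\begin{center}
\begin{tabular}{ll}
(Ref) & $\alpha\tw_\gamma\alpha$.\\
(LLE) & If $\alpha\equiv\delta$ and $\alpha\tw_\gamma\beta$, then $\delta\tw_\gamma\beta$.\\
(RW) & If $\alpha\tw_\gamma\beta$ and $\beta\models\delta$, then $\alpha\tw_\gamma\delta$.\\
(And) & If $\alpha\tw_\gamma\beta$ and $\alpha\tw_\gamma\delta$, then $\alpha\tw_\gamma\beta\land\delta$.\\
(Or) & If $\alpha\tw_\gamma\beta$ and $\delta\tw_\gamma\beta$, then $\alpha\lor\delta\tw_\gamma\beta$.\\
(RM) & If $\alpha\tw_\gamma\beta$ and $\alpha\ntw_\gamma\neg\delta$, then $\alpha\land\delta\tw_\gamma\beta$.\\[3pt]
(Inc) & If $\alpha\tw_\gamma\beta$, then $\alpha\land\gamma\tw_\top\beta$.\\
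(Vac) & If $\top\ntw_\top\neg\gamma$ and $\alpha\land\gamma\tw_\top\beta$, then $\alpha\tw_\gamma\beta$.\\
(Ext) & If $\gamma\equiv\delta$, then $\alpha\tw_\gamma\beta$ iff $\alpha\tw_\delta\beta$.\\
(SupExp) & If $\alpha\tw_{\gamma\land\delta}\beta$, then $\alpha\land\gamma\tw_\delta\beta$.\\
(SubExp) & If $\delta\tw_\top\bot$ and $\alpha\land\gamma\tw_\delta\beta$, then $\alpha\tw_{\gamma\land\delta}\beta$.
\end{tabular}
\end{center}
Theorem~3.2 of~\cite{CMV} asserts that the FSCs are exactly the generated relations. Two more postulates are needed for this:
\begin{center}
\begin{tabular}{ll}
(CM) & If $\alpha\tw_\gamma\beta$ and $\alpha\tw_\gamma\delta$, then $\alpha\land\delta\tw_\gamma\beta$.\\
(Vac$^+$) & If $\gamma\ntw_\top\bot$ and $\alpha\land\gamma\tw_\top\beta$, then $\alpha\tw_\gamma\beta$.
\end{tabular}
\end{center}
Both appear to have been intended. Cautious monotonicity is among the postulates of Kraus, Lehmann and Magidor~\cite{KLM} on which the first group is modelled, and Vac$^+$ is one half of the property Cond in~\cite{CMV}. The original proof applies Vac whenever $\gamma$ has a model in block $0$, whereas the premise of Vac then requires a model of rank $0$.

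\begin{theorem}\label{thm:rep}
A set $\KB$ of SCs is generated by an epistemic interpretation iff it is an FSC satisfying CM and Vac$^+$. In that case it is generated by $\E_\KB$.
\end{theorem}

The extra hypotheses cannot be removed.

\begin{proposition}\label{prop:counter}
Over two atoms, there is an FSC satisfying CM but not Vac$^+$, and an FSC satisfying Vac$^+$ but not CM. Neither is generated by an epistemic interpretation.
\end{proposition}

\section{Related work}\label{sec:related}

The semantics, the algorithm and the statement of Theorem~\ref{thm:main} are due to Casini, Meyer and Varzinczak~\cite{CMV21,CMV}, as is the uniqueness of the minimal model. We know of no proof of the theorem other than theirs. Leisegang, Meyer and Varzinczak~\cite{LMV} have since used standpoints as situations, with a different semantics and again by a translation to ordinary conditionals.

For ordinary conditionals, the ranking in block $0$ is well known. It corresponds to the exceptionality sequence of Lehmann and Magidor~\cite{LM}, to Pearl's System~Z and its minimal ranking~\cite{Pearl}, and to the least specific possibility distribution of Benferhat, Dubois and Prade~\cite{BDP}, who treat defaults as constraints. Giordano et al.~\cite{GGOP} give the minimal model semantics. Booth et al.~\cite{BCMV} build a minimal model by repeatedly raising the offending valuations, and Cohen, Combrinck and Meyer~\cite{CCM} give algorithms that construct the model directly. Our chain follows this tradition, and the induction in Proposition~\ref{prop:least} is the usual one for least models of Horn rules~\cite{vEK}. What we add is that the choice of block, a case distinction in Definition~\ref{def:sat}, becomes a monotone premise in Lemma~\ref{lem:rule}. The induction can then be run once through both blocks, instead of being imported twice and transferred.

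Ordinal ranks go back to Spohn~\cite{Spohn}. Konieczny~\cite{Kon} uses limit ordinals to separate levels of belief, and Hunter~\cite{Hunter} uses them for nearly counterfactual conditionals. The proof of Theorem~\ref{thm:rep} adapts the idea that a rational relation is its own rational closure~\cite{LM}, and its first step is the conditionalisation argument of~\cite{KLM}.

\section{Concluding remarks}\label{sec:conclusion}

Over a finite vocabulary, the chain of Definition~\ref{def:chain} gives the minimal model, the consistency test, the correctness of $\MC$ and, with CM and Vac$^+$, the representation theorem. Casini, Meyer and Varzinczak suggest a semantics with further counterfactual blocks. Our activity condition has the same form in each block, which makes it a natural starting point for that extension. We have not pursued this here.

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
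\emph{Soundness.} Fix $\E$ and $\gamma$, and let $M(\alpha)$ be the set of least ranked models of $\alpha\land\gamma$ in the selected block. Ref, LLE, RW, And and Ext are immediate. Or follows from $M(\alpha\lor\delta)\subseteq M(\alpha)\cup M(\delta)$. If $M(\alpha)$ is empty or meets $\Mod\delta$, then $M(\alpha\land\delta)=M(\alpha)\cap\Mod\delta$. This gives CM and RM.

Each remaining postulate passes between two SCs with the same sets $A_c$ and $V_c$. Such SCs have the same truth value if their situations select the same block. In Vac, Vac$^+$ and SubExp, the first premise ensures that they do. In SupExp, the blocks differ only if $\delta$ has a model in block $0$ and $\gamma\land\delta$ has none, and then the conclusion holds vacuously. Inc is the case $\delta=\top$.

\smallskip
\emph{Completeness.} Let $\KB$ obey the postulates, and let $(S_k)$ be its chain. By Proposition~\ref{prop:least}, $\E_\KB$ satisfies every member of $\KB$, so only the converse is needed. Below, an SC asserted on its own is asserted to belong to $\KB$. A set of valuations stands for any sentence with those models, as LLE, RW and Ext allow. We first show that
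\begin{equation}\label{eq:step}
S_k\tw_{S_\lambda}\neg S_{k+1}\qquad\text{for every level $k$ in block $\lambda$.}
\end{equation}
Let $c\in\KB_k$. Since $G_c\subseteq S_\lambda$, Ext, SupExp and RW give $A_c\tw_{S_\lambda}\neg V_c$. Ref and RW give $S_k\setminus A_c\tw_{S_\lambda}\neg V_c$. Since $A_c\subseteq S_k$, Or gives $S_k\tw_{S_\lambda}\neg V_c$. There are only finitely many sets $V_c$, so And yields~\eqref{eq:step}. (If $\KB_k$ is empty, use Ref and RW.)

When $S_k=S_{k+1}$, \eqref{eq:step} with Ref, And and RW gives $S_k\tw_{S_\lambda}\delta$ for every $\delta$. In particular, taking $k$ large in block $0$, we have $S_\omega\tw_\top\bot$.

Now suppose $\E_\KB\Vdash\alpha\tw_\gamma\beta$. Let $\lambda$ be the block selected by $\gamma$ and put $\varphi=\alpha\land\gamma$, so that $\Mod\varphi\subseteq\Mod\gamma\subseteq S_\lambda$. We claim that $\varphi\tw_{S_\lambda}\beta$.

Case 1: $\varphi$ has no model in block $\lambda$. Choose $k$ in that block with $S_k=S_{k+1}$. Then $S_k\tw_{S_\lambda}\beta$ and $S_k\tw_{S_\lambda}\varphi$. As $\Mod\varphi\subseteq S_k$, CM gives the claim.

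Case 2: the least rank $k$ of a model of $\varphi$ lies in block $\lambda$. Then the situation $S_\lambda$ selects block $\lambda$, and $\E_\KB$ falsifies $S_k\tw_{S_\lambda}\neg\varphi$, which is therefore not in $\KB$. As $\Mod\varphi\subseteq S_k$, RM and~\eqref{eq:step} give $\varphi\tw_{S_\lambda}\neg S_{k+1}$. The models of $\varphi\land\neg S_{k+1}$ are the least ranked models of $\varphi$, and so satisfy $\beta$. Ref, And and RW give the claim.

It remains to restore the situation. If $\lambda=0$, then $\E_\KB$ falsifies $\gamma\tw_\top\bot$, so this SC is not in $\KB$, and Vac$^+$ gives $\alpha\tw_\gamma\beta$. If $\lambda=\omega$, then $S_\omega\tw_\top\bot$ and SubExp give $\alpha\tw_{\gamma\land S_\omega}\beta$, and Ext gives $\alpha\tw_\gamma\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
For the first relation, list the valuations as $u_0,\dots,u_3$ and let $\E(u_i)=i$. Define
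\[
\alpha\tw_\gamma\beta\quad\text{iff}\quad
\begin{cases}
\E\Vdash\alpha\tw_\gamma\beta, & \text{if } u_0\in\Mod\gamma;\\
\alpha\land\gamma\models\beta, & \text{otherwise.}
\end{cases}
\]
For fixed $\gamma$, either clause obeys the first six postulates and CM. Ext is clear. Every member of the relation is satisfied by $\E$, so Inc, and SupExp when $u_0\in\Mod\delta$, follow from soundness. When $u_0\notin\Mod\delta$, both sides of SupExp say $\alpha\land\gamma\land\delta\models\beta$. The first premise of Vac says $u_0\in\Mod\gamma$, so Vac also follows from soundness. The first premise of SubExp forces $\delta\equiv\bot$, which makes its conclusion true.

Now let $\Mod\gamma=\{u_1,u_2\}$ and $\Mod\beta=\{u_1\}$. Then $\gamma\ntw_\top\bot$ and $\top\land\gamma\tw_\top\beta$, but $\top\ntw_\gamma\beta$. So Vac$^+$ fails.

\smallskip
For the second relation, let $\alpha\tw_\gamma\beta$ hold iff $\alpha\land\gamma\models\beta$ or $\alpha\land\gamma$ is a tautology. This depends only on $\Mod{\alpha\land\gamma}$ and $\Mod\beta$, so LLE, Inc, Vac, Vac$^+$, Ext, SupExp and SubExp hold. Ref, RW and And are clear. In Or, either $(\alpha\lor\delta)\land\gamma$ is a tautology or both premises are classical entailments, and the conclusion follows in each case. In RM, the negative premise shows that $\alpha\land\gamma$ is not a tautology, so the positive premise is a classical entailment, and hence so is the conclusion.

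For an atom $p$, however, $\top\tw_\top\bot$ and $\top\tw_\top p$ hold while $\top\land p\tw_\top\bot$ does not. So CM fails. By soundness, neither relation is generated by an epistemic interpretation.
\end{proof}

\end{document}
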